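# Neumann Series without Subtraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fastest known algorithms for $\mathbf I+\mathbf B+\dots+\mathbf B^{N-1}$ use subtraction. This paper asks how many multiplications are needed when subtraction is forbidden, with additions and scalings free.

We first consider exact programs with natural-number coefficients, which are those valid in every semiring. A basis of size ten lowers the ternary count $1.893\log_2N$ to $(1.806\ldots+o(1))\log_2N$ for all $N$. We prove that $1.5\log_2N-O(\log\log N)$ multiplications are necessary. The best constant in this range remains open.

We then allow nonnegative real scalars and a relative error $2^{-(\log_2N)^{1/7}}$ in each coefficient. For large $N$, only $\log_2N+O(\log N/\log\log N)$ multiplications are then needed. The leading term is optimal, and for almost all $N$ so is the order of the second term among subtraction-free programs. The error bound holds entry by entry for every nonnegative matrix, whatever its norm. This last algorithm is of asymptotic interest only.

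## 1. Introduction

Truncated Neumann series approximate matrix inverses. They also sum the walks of bounded length in a weighted graph, the transitions of a Markov chain, or the bounces of light in a scene. In these uses the matrix is nonnegative, and matrix multiplications dominate the cost.

Westreich [1] evaluated $N$ terms with about $3\log_2N$ multiplications. Lei and Nakamura [2] reduced this to about $2\log_2N$ with the binary decomposition. The ternary decomposition, used by Dimitrov and Cooklev [3], needs $3\log_3N\approx1.893\log_2N$ for powers of three. Dimitrov and Coelho [4] obtained $1.723\log_2N$ for powers of five, and approached $1.702\log_2N$ with the bases $2,5,26,677,\dots$. Higher bases also appear in [5, 6]; we know these two papers mainly through the account in [7]. The best exact constant we know in the literature is $1.577$, from Sao's basis of size nine with rational coefficients [7]. Sao also reports $1.54$ for a numerically determined approximate kernel.

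The binary and ternary decompositions only add and multiply. The faster ones in [4, 7] obtain the next power of $x$ from

$$x^P=1+(x-1)(1+x+\dots+x^{P-1}).\tag{1}$$

This formula has no meaning over a semiring. It can also cancel badly: for $x=10^{-4}$ and $P=5$ it gives no correct digit in double precision. Avoiding subtraction is a standard way to protect the small entries of nonnegative matrices [8]. So we ask: **how many multiplications does the Neumann series need without subtraction?**

We prove three results.

1. The ternary decomposition is not optimal. A subtraction-free basis of size ten gives the constant $6/\log_210=1.806\ldots$ (Theorem 1).
2. Every exact subtraction-free program with natural-number coefficients has constant at least $3/2$ (Theorem 2). We know of no earlier lower bound for this polynomial with a leading constant above 1.
3. With nonnegative real scalars and a small relative error in each coefficient, the optimal constant is exactly 1 (Theorems 4 and 5).

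Lower bounds over semirings are classically proved by examining how single terms are produced, as in Jerrum and Snir [9], and Section 4 belongs to that tradition. Logarithmic semiring upper bounds for complete symmetric polynomials, a family that includes the geometric series, are given in [10], without regard to the constant.

Section 2 fixes the model. Section 3 presents the basis of size ten, and Section 4 proves the lower bound. Section 5 constructs the approximate algorithm and proves its optimality. Section 6 applies the results to nonnegative matrices, and Section 7 concludes.

## 2. Mathematical Background

Write $f(N,x)=\sum_{n=0}^{N-1}x^n$, with $f(0,x)=0$. We use the identities

$$f(ab,x)=f(a,x)f(b,x^a),\qquad f(a+b,x)=f(a,x)+x^af(b,x).\tag{2}$$

For polynomials, $p\preceq q$ means that each coefficient of $p$ is at most the corresponding coefficient of $q$.

A *subtraction-free program* with $L$ multiplications is a list of *gates* $g_i=u_iv_i$, $1\le i\le L$. Each *sum* $u_i$ or $v_i$ is a linear combination of $1,x,g_1,\dots,g_{i-1}$ with nonnegative real coefficients. The output is one further sum. Substituting a matrix for $x$ gives an algorithm with $L$ matrix multiplications. We study two quantities, for $N\ge2$.

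- $C(N)$ is the least $L$ for which a program with coefficients in $\mathbb N$ outputs $f(N,x)$. Since $\mathbb N[x]$ is the free semiring on one generator, these are the programs that are correct in every semiring.
- $C_\epsilon(N)$, for $0<\epsilon<1$, is the least $L$ for which a program with nonnegative real coefficients outputs a polynomial $P$ with

$$(1-\epsilon)f(N,x)\preceq P\preceq(1+\epsilon)f(N,x).\tag{3}$$

Condition (3) forces $\deg P=N-1$, so no terms beyond the truncation point are allowed. All statements refer to exact arithmetic.

## 3. A Subtraction-Free Basis of Size Ten

A step in basis $P$ turns the pair $\big(f(n,x),\,y=x^n\big)$ into $\big(f(Pn,x),\,y^P\big)$. In basis five, the step of [4] costs four multiplications. If $y^5$ is formed by ordinary powering instead of (1), it costs five, which is worse than the binary decomposition.

In basis ten, however, the intermediate powers can be put to use. The powers $y^2,y^4,y^5,y^{10}$ take four multiplications, and

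$$f(10,y)=1+y+y^2+y^4+(y+y^4+y^5)(y^2+y^4).\tag{4}$$

Indeed, the product equals $y^3+y^5+y^6+y^7+y^8+y^9$. Multiplying by $f(n,x)$ completes the step, for a total of six multiplications.

**Theorem 1 (Complexity of Basis Ten).** *For $w\ge1$ we have $C(10^w)\le6w-2$. For arbitrary $N$,*

$$C(N)\le6\log_{10}N+O\!\left(\frac{\log N}{\log\log N}\right).$$

*Proof.* For $N=10^w$, perform $w$ steps. The first multiplication by $f(1,x)=1$ and the last tenth power can be omitted.

For arbitrary $N$ we use Brauer's window method [11]. Let $W=10^w$ and compute $x^2,\dots,x^{W-1}$. Every $f(d,x)$ with $d<W$ is then a free sum. Read the base-$W$ digits of $N$ from the left, keeping $f(n,x)$ and $x^n$ for the number $n$ read so far. To append a digit $d$, perform $w$ steps in basis ten, and then form

$$f(Wn+d,x)=f(d,x)+x^df(Wn,x),\qquad x^{Wn+d}=x^dx^{Wn}.$$

The total is at most $W+(6+2/w)\log_{10}N$. Take $w=\lceil\frac12\log_{10}\log_2N\rceil$. ∎

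## 4. A Lower Bound for Exact Evaluation

**Theorem 2 (Lower Bound over Semirings).** *For every $N\ge2$,*

$$C(N)\ge\tfrac32\log_2N-\tfrac23\log_2\log_2(2N)-2.$$

The proof, completed at the end of this section, separates two kinds of gates. Those that produce single powers are needed to reach degree $N-1$. The others are needed to produce $N$ distinct terms.

### 4.1 Structure of an Exact Program

Fix a program over $\mathbb N$ with output $f(N,x)$. Remove the gates that equal zero and those on which the output does not depend.

If a sum $u$ depends on a gate or sum $h$, then $x^eh\preceq u$ for some $e\ge0$. This holds because every factor met between $h$ and $u$ is a nonzero element of $\mathbb N[x]$. In particular, every gate and every sum has all its coefficients in $\{0,1\}$.

Call a gate *simple* if it is a power of $x$, and *proper* otherwise. Let there be $s$ simple gates and $t$ proper gates. Let $Z$ consist of $0$, $1$ and the exponents of the simple gates. Each factor of a simple gate is $1$, $x$ or an earlier simple gate. Hence

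$$|Z|\le s+2,\qquad\max Z\le2^s.$$

Every sum has the form

$$u=\sum_{e\in E(u)}x^e+\sum_{g\in\Gamma(u)}g,$$

where $E(u)\subseteq Z$ and $\Gamma(u)$ is a set of proper gates. For sums $u$ and proper gates $g=uv$, define recursively a set of gates $D$ and a *rank* $\rho$:

$$D(u)=\bigcup_{h\in\Gamma(u)}D(h),\qquad D(g)=\{g\}\cup D(u)\cup D(v),$$

$$\rho(u)=\max\big(\{|E(u)|-1\}\cup\{\rho(h):h\in\Gamma(u)\}\big),\qquad\rho(g)=\rho(u)+\rho(v).$$

Ranks are nonnegative, and $\rho(h)\le\rho(u)$ for every $h\in D(u)$.

**Lemma 1 (Consequences of Distinct Terms).**

*(a) If $g=uv$ is proper, then $D(u)$ and $D(v)$ are disjoint.*

*(b) $N\le(t+2)2^s$.*

*(c) The output has rank at most $s+1$.*

*Proof.* (a) A gate $h$ in both sets would give $x^eh^2\preceq g$ for some $e$. Since $h$ has at least two terms, $h^2$ has a coefficient of at least 2, which is impossible.

(b) By (a) and induction, every sum or proper gate $h$ has degree at most $(|D(h)|+1)\max Z$. Thus $N-1\le(t+1)2^s$.

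(c) By induction, for every sum or proper gate $h$ there are nonempty sets $E_1,\dots,E_q\subseteq Z$ such that

$$\sum_{i=1}^q(|E_i|-1)=\rho(h),\qquad\prod_{i=1}^q\sum_{e\in E_i}x^e\preceq h.$$

For a sum, take an alternative that attains the maximum in the definition of $\rho$. For a gate, concatenate the lists of its two factors.

Take these sets for the output, and form the bipartite graph that joins each index $i$ to the elements of $E_i$. Suppose it contains a cycle $e_1,i_1,e_2,i_2,\dots,e_p,i_p,e_{p+1}=e_1$. We can select $e_l$ from $E_{i_l}$ for every $l$, or select $e_{l+1}$ from $E_{i_l}$ for every $l$. Keep the selections from the other sets fixed. These are two different selections with the same total, so the output has a coefficient of at least 2, a contradiction.

The graph is therefore a forest. This gives $\sum_i|E_i|\le|Z|+q-1$, so the rank is at most $|Z|-1\le s+1$. ∎

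### 4.2 Counting the Terms

A gate $g$ has $g(1)$ terms. Call a set $D$ of proper gates *closed* if $D(g)\subseteq D$ for all $g\in D$. For an integer $\varrho\ge0$, put

$$\Phi(D,\varrho)=\varrho+2+\sum_{g\in D}g(1).$$

For a sum $u$, write $\Phi_u=\Phi(D(u),\rho(u))$. Since $|E(u)|\le\rho(u)+1$, we have

$$u(1)\le\Phi_u-1.\tag{5}$$

**Lemma 2 (Number of Terms).** *If $D$ is closed and all its gates have rank at most $\varrho$, then*

$$\Phi(D,\varrho)\le(4/3)^{\varrho}(9/4)^{|D|+1}.$$

*Proof.* Denote the right side by $R$ and use induction on $|D|$. For $D=\emptyset$ the claim is $\varrho+2\le\frac94(4/3)^\varrho$. It holds for $\varrho=0,1,2$, and after that the left side grows by a factor of at most $5/4$ per step.

Otherwise, let $g=uv$ be the last gate of $D$ in program order. The set $D'=D\setminus\{g\}$ is closed and contains the disjoint closed sets $D(u)$ and $D(v)$. Put $\varrho_0=\rho(u)+\rho(v)\le\varrho$. By induction,

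$$\Phi_u\Phi_v\le(4/3)^{\varrho_0}(9/4)^{|D(u)|+|D(v)|+2}.\tag{6}$$

If $D(u)\cup D(v)\ne D'$, then $|D(u)|+|D(v)|\le|D|-2$. By (5) and (6),

$$\Phi(D,\varrho)\le\Phi(D',\varrho)+\Phi_u\Phi_v\le\tfrac49R+\tfrac49R<R.$$

If $D(u)\cup D(v)=D'$, then (5) gives

$$\Phi(D,\varrho_0)=\Phi_u+\Phi_v-2+u(1)v(1)\le\Phi_u\Phi_v-1.$$

By (6), this proves the claim for $\varrho=\varrho_0$. Each further unit increase of $\varrho$ adds 1 to $\Phi$ and adds $R/3>1$ to $R$. ∎

*Proof of Theorem 2.* Apply (5) and Lemmas 1(c) and 2 to the output. We get $N<3(4/3)^s(9/4)^t$. With $\lambda=\log_23$, this reads

$$\log_2N\le\lambda+(2-\lambda)s+(2\lambda-2)t.\tag{7}$$

We may assume $t\le2\log_2N$, since otherwise there is nothing to prove. Lemma 1(b) then gives

$$\log_2N\le s+1+\log_2\log_2(2N).\tag{8}$$

Adding $3\lambda-4>0$ times (8) to (7) yields

$$(3\lambda-3)\log_2N\le(2\lambda-2)(s+t+2)+(3\lambda-4)\log_2\log_2(2N).$$

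Divide by $2\lambda-2$, and note that $(3\lambda-4)/(2\lambda-2)=0.645\ldots<2/3$. ∎

## 5. An Approximate Basis and Asymptotic Complexity

The proof of Theorem 2 rests on each term being produced only once. With fractional scalars, a term can be assembled from many small contributions, and the obstruction disappears.

Let $m=2^r$. Passing from $y$ to $y^m$ takes $r$ squarings. After these, the polynomial

$$S(y)=\frac1r\sum_{i=0}^{r-1}\frac{1+y^{2^i}}2$$

is a free sum. We use $mS(y)^m$ in place of $f(m,y)$ and add corrections at the two ends of the series. Taking the $m$-th power at every level would cost too much, so we take it for many levels at once.

Throughout this section,

$$c=m(m+1),\qquad\delta=mr\exp\!\big(-m/(2r^2)\big),$$

and $r\ge2$ is large enough that $\delta\le1/(2m)$.

### 5.1 Decomposition in the Approximate Basis

For a polynomial $p=\sum_l p_ly^l$ with nonnegative coefficients, let

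$$\|p\|_q=\max_e\sum_{l\equiv e\ (\mathrm{mod}\ q)}p_l.$$

This is an upper bound for every coefficient of $p$. For such polynomials $p^{(0)},\dots,p^{(J-1)}$ we have

$$\Big\|\prod_{i<J}p^{(i)}(x^{m^i})\Big\|_{m^J}\le\prod_{i<J}\|p^{(i)}\|_m.\tag{9}$$

To see this, fix a residue modulo $m^J$. It determines the residue modulo $m$ of the exponent taken from $p^{(0)}$. Each choice of that exponent then leaves one residue modulo $m^{J-1}$ for the remaining product, viewed as a polynomial in $x^m$. Induction on $J$ gives (9).

The next lemma uses the coupon-collector argument familiar from random walks on the cube; see [12] for this method.

**Lemma 3 (Near Uniformity).**

*(a) If $\kappa>m/(2r)$, the coefficients of $S^\kappa$ in any residue class modulo $m$ add up to a number between $(1-\delta)/m$ and $(1+\delta)/m$.*

*(b) Put $\phi(\kappa)=m^{\kappa/m}\|S^\kappa\|_m$. Then $\phi(0)=1$, $\phi(m)\le1+\delta$, and $\phi(\kappa)\le2^{-1/m}$ for $0<\kappa<m$.*

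*Proof.* (a) The polynomial $S^\kappa$ is the average of the products $\prod_l\frac12(1+y^{2^{i_l}})$ over all sequences $(i_1,\dots,i_\kappa)$ in $\{0,\dots,r-1\}^\kappa$. If all $r$ indices occur, the product is a multiple of $f(m,y)$ and has coefficient sum 1. It then gives exactly $1/m$ to each class. The other sequences form a proportion at most $r(1-1/r)^\kappa\le\delta/m$, and each gives any class a value in $[0,1]$.

(b) The bound on $\phi(m)$ follows from (a). Since $S(1)=1$, we have $\|S^\kappa\|_m\le\|S\|_m=1/2$ for $\kappa\ge1$. Hence $\phi(\kappa)\le2^{-1/2}$ for $1\le\kappa\le m/(2r)$. For $m/(2r)<\kappa<m$, part (a) gives

$$\phi(\kappa)\le2^{-r/m}(1+\delta)\le2^{-1/m}.\qquad∎$$

Write $S(y)^m=\sum_l\beta_ly^l$. Its degree is $m^2/2<c$. For $0\le e<c$ define

$$G_e=m\sum_{l>e,\ l\equiv e}\beta_l,\qquad H_e=m\sum_{l\le e,\ l\equiv e}\beta_l,$$

with congruences modulo $m$. Put $G(y)=\sum_{e<c}G_ey^e$ and $H(y)=\sum_{e<c}H_ey^e$. These are the two end corrections.

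For $J\ge1$, set $K=c(1+m+\dots+m^{J-1})$ and

$$y_j=x^{m^j},\qquad b_j=\prod_{i<j}S(y_i),\qquad z_j=\prod_{j<i<J}y_i^{m+1},$$

$$U=\sum_{j<J}m^jb_j^m\,G(y_j),\qquad V=\sum_{j<J}m^jb_j^mz_j^m\,H(y_j).$$

**Theorem 3 (Approximate Geometric Series Decomposition).** *For $M\ge0$, let $N_0=Mm^J+K$ and*

$$F=U+m^Jb_J^m\,f(M,y_J)+y_J^MV.$$

*Then $(1-\delta)^Jf(N_0,x)\preceq F\preceq(1+\delta)^Jf(N_0,x)$.*

*Proof.* For $n\ge0$, consider

$$G(y)+mS(y)^mf(n,y^m)+y^{mn}H(y).\tag{10}$$

Its degree is less than $mn+c$. For $0\le e<mn+c$, its three summands contribute $m\beta_l$ to the coefficient of $y^e$ for those $l\equiv e$ that satisfy, respectively,

$$l>e,\qquad e-mn<l\le e,\qquad l\le e-mn.$$

The total is $m\sum_{l\equiv e}\beta_l$. By Lemma 3(a), the polynomial (10) therefore lies between $(1-\delta)f(mn+c,y)$ and $(1+\delta)f(mn+c,y)$.

Starting from $N_J=M$ and $F_J=f(M,y_J)$, define

$$N_j=mN_{j+1}+c,\qquad F_j=G(y_j)+mS(y_j)^mF_{j+1}+y_j^{mN_{j+1}}H(y_j).$$

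This agrees with the stated value of $N_0$. All coefficients are nonnegative, so downward induction places $F_j$ between $(1-\delta)^{J-j}f(N_j,y_j)$ and $(1+\delta)^{J-j}f(N_j,y_j)$. Finally, $y_j^{mN_{j+1}}=y_J^Mz_j^m$, and unrolling the recursion gives $F_0=F$. ∎

### 5.2 Evaluating Many Levels Together

We now replace the sums of products in $U$ and $V$ by products of sums. This creates unwanted terms that mix different levels. They cannot be subtracted, but they can be made negligible.

**Lemma 4 (Simultaneous Evaluation).** *With at most $(r+10)J+4m^5$ multiplications, a subtraction-free program computes $y_0,\dots,y_J$, $b_J$, and polynomials $\widetilde U\succeq U$ and $\widetilde V\succeq V$ of degree less than $K$. All coefficients of $\widetilde U-U$ and $\widetilde V-V$ are at most*

$$2Jc(1+\delta)^{J+1}2^{-m}.$$

*Proof.* Let $\mathcal E=\{0,1,m,m+1\}$. For $0\le a<2m^2$ and $\nu\in\mathcal E$, define

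$$U_{a,\nu}=\sum_jm^{j/m}b_jy_j^\nu,\qquad V_{a,\nu}=\sum_jm^{j/m}b_jz_jy_j^\nu,$$

where $j$ runs over $0\le j<J$ with $j\equiv a\pmod{2m^2}$.

Each $e$ with $0\le e<c$ equals $e'+me''$ with $0\le e'<m$ and $0\le e''\le m$. Give a summand $1$ to the first $e'$ of $m$ places, and a summand $m$ to the first $e''$ places. This writes $e=e_1+\dots+e_m$ with all $e_l\in\mathcal E$ and $e_m\le m$. Put

$$\widetilde U=\sum_a\sum_{e<c}G_e\prod_{l=1}^mU_{a,e_l},\qquad\widetilde V=\sum_a\sum_{e<c}H_e\prod_{l=1}^mV_{a,e_l}.$$

*Cost.* The $rJ$ squarings of $x$ give all $y_j$, and make all $S(y_j)$ with $j<J$ free. At each level, one multiplication each gives $b_{j+1}$, $y_j^{m+1}=y_jy_{j+1}$ and $z_j$. Three more give the $b_jy_j^\nu$, and four more multiply these by $z_j$. The final products cost $2\cdot2m^2\cdot c(m-1)<4m^5$ multiplications.

*Degree.* Since $\deg S=m/2$, both $U_{a,\nu}$ and $V_{a,\nu}$ have degree at most $(m+1)\sum_{i<J}m^i=K/m$. The inequality is strict for $\nu\le m$. As $e_m\le m$, every product has degree less than $K$.

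*Error.* Expand the products, taking level $j_l$ from the $l$-th factor. The terms with $j_1=\dots=j_m$ add up to exactly $U$ and $V$. Apart from the scalar $G_e$ or $H_e$, any other term is a power of $x$ times

$$\prod_{l=1}^mm^{j_l/m}b_{j_l}=\prod_{i<J}m^{\kappa_i/m}S(y_i)^{\kappa_i},\qquad\kappa_i=\#\{l:j_l>i\}.$$

By (9), its coefficients are at most $\prod_i\phi(\kappa_i)$.

Write $\max_lj_l-\min_lj_l=2m^2q$, where $q\ge1$ is an integer. Exactly $2m^2q$ indices $i$ have $0<\kappa_i<m$. Lemma 3(b) therefore bounds the coefficients by $(1+\delta)^J2^{-2mq}$.

For given $q$, there are at most $J(q+1)^m\le J2^{mq}$ such tuples over all $a$ together. Summing over $q$ gives at most $2J(1+\delta)^J2^{-m}$. It remains to sum over the $c$ values of $e$, using $G_e,H_e\le1+\delta$. ∎

### 5.3 Arbitrary Sizes and Optimality

Theorem 3 covers only sizes congruent to $K$ modulo $m^J$. For another size, we cut the series in two and shift the upper part. The error near the cut is removed by averaging over its position.

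**Theorem 4 (Complexity of Approximate Evaluation).** *For all sufficiently large $N$ and all $\epsilon$ with $2^{-(\log_2N)^{1/7}}\le\epsilon<1$,*

$$C_\epsilon(N)\le\log_2N+O\!\left(\frac{\log N}{\log\log N}\right).$$

*The implied constant is absolute.*

*Proof.* Put

$$k=\log_2N,\qquad r=\lfloor\tfrac16\log_2k\rfloor,\qquad J=\lfloor(k-m)/r\rfloor.$$

Then $k^{1/6}/2<m\le k^{1/6}$ and $2^m\le N/m^J<m2^m$. For large $N$ we have $\delta\le1/(2m)$ and $(1+\delta)^J\le3/2$. Write

$$N=Mm^J+K+\Delta,\qquad0\le\Delta<m^J.$$

Since $K<2m\cdot m^J$, we have $2^{m-1}\le M+1\le m2^m$.

*Shifting the upper part.* For $0\le i\le M$, split the polynomial $F$ of Theorem 3 as $F=X_i+Y_i$, where

$$X_i=U+m^Jb_J^mf(i,y_J),\qquad Y_i=m^Jb_J^my_J^if(M-i,y_J)+y_J^MV.$$

The degree of $X_i$ is less than $im^J+K$, and $Y_i$ is divisible by $x^{im^J}$. The polynomial $P_i=X_i+x^\Delta Y_i$ has degree less than $N$. For $0\le e<N$, its coefficient of $x^e$ behaves as follows.

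- If $e<im^J$, it equals the coefficient of $x^e$ in $F$, and $e<N_0$.
- If $e\ge im^J+K+\Delta$, it equals the coefficient of $x^{e-\Delta}$ in $F$, and $0\le e-\Delta<N_0$.
- Otherwise it lies in $[0,3]$.

For fixed $e$, the last case occurs for at most $2m+1$ values of $i$. Hence the average of $P_0,\dots,P_M$ has all its first $N$ coefficients equal to $1+O(J\delta+m2^{-m})$.

Replacing $U,V$ by $\widetilde U,\widetilde V$ in this average gives our output:

$$P=\widetilde U+\frac{m^Jb_J^m}{M+1}\Big(R^-_M(y_J)+x^\Delta R^+_M(y_J)\Big)+x^\Delta y_J^M\widetilde V,$$

where

$$R^-_M(y)=\sum_{l<M}(M-l)y^l,\qquad R^+_M(y)=\sum_{l<M}(l+1)y^l.$$

By Lemma 4, $\deg P<N$, and the first $N$ coefficients of $P$ differ from 1 by $O\big(k^2(\delta+2^{-m})\big)$. Since $m/r^2$ is at least a constant times $k^{1/6}/(\log k)^2$, this error is below $2^{-k^{1/7}}$ for large $k$. Thus (3) holds.

*Cost.* The polynomials $R^\pm_M(y_J)$ and $y_J^M$ take $O(\log M)=O(m)$ multiplications. Use repeated doubling and incrementing of the index, with (2) and

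$$R^-_{a+b}=R^-_a+b\,f(a,y)+y^aR^-_b,\qquad R^+_{a+b}=R^+_a+y^a\big(R^+_b+a\,f(b,y)\big).$$

For $x^\Delta$ we use Yao's method [13]. If $\Delta=\sum_{j<J}d_jm^j$ with $0\le d_j<m$, then

$$x^\Delta=\prod_{d=1}^{m-1}\ \prod_{j:\,d_j\ge d}y_j.$$

The inner products are nested, so $J+m$ multiplications suffice. Forming $b_J^m$ and assembling $P$ takes $r+4$ more. Together with Lemma 4, the total is

$$(r+11)J+O(m^5)\le k+11k/r+O(k^{5/6})=k+O(k/\log k).\qquad∎$$

Let $\ell(n)$ be the length of a shortest addition chain for $n$. Erdős [14] proved that

$$\ell(n)=\log_2n+(1+o(1))\frac{\log_2n}{\log_2\log_2n}$$

as $n$ tends to infinity through a set of density one.

**Theorem 5 (Optimality).** *For $N\ge2$ and $0<\epsilon<1$,*

$$C_\epsilon(N)\ge\ell(N-1)\ge\log_2(N-1).$$

*Consequently, for $\epsilon$ in the range of Theorem 4, we have $C_\epsilon(N)\sim\log_2N$. On a set of sizes $N$ of density one,*

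$$C_\epsilon(N)=\log_2N+\Theta\!\left(\frac{\log N}{\log\log N}\right).$$

*Proof.* Without cancellation, a nonzero sum has the degree of one of its summands. The positive degrees of the gates, together with 1 and with repetitions removed, therefore form an addition chain. By (3), this chain contains $N-1$. The remaining claims follow from Theorem 4 and the theorem of Erdős. ∎

## 6. Application to Nonnegative Matrices

The coefficientwise bound (3) passes directly to matrices.

**Corollary 1 (Entrywise Accuracy).** *Let $N$ and $\epsilon$ be as in Theorem 4, and let $\mathbf B$ be any square matrix with nonnegative entries. Using additions, nonnegative scalings and $\log_2N+O(\log N/\log\log N)$ matrix multiplications, one can compute a matrix $\mathbf P$ such that*

$$\big|\mathbf P_{ij}-f(N,\mathbf B)_{ij}\big|\le\epsilon\,f(N,\mathbf B)_{ij}\qquad\text{for all }i,j.$$

*The program does not depend on $\mathbf B$.*

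*Proof.* Substitute $\mathbf B$ in (3). All its powers are nonnegative. ∎

No bound on the norm or spectral radius of $\mathbf B$ is needed. Zero entries stay zero, and the smallest nonzero entries are as accurate, relatively, as the largest.

In contrast, consider a fixed program made only of additions and multiplications, starting from $\mathbf I$ and $\mathbf B$, that is exact for all nonnegative matrices of some size. Taking $\mathbf B=x\mathbf I$ shows that it computes $f(N,x)$ in $\mathbb N[x]$. By Theorem 2, it needs asymptotically at least one and a half times as many multiplications. Table 1 collects the constants.

**Table 1.** Leading coefficient of $\log_2N$ in the number of multiplications.

| Method or bound | Subtraction | Output | Sizes | Coefficient |
|---|---|---|---|---|
| Binary [2] | no | exact | all | $2$ |
| Ternary [3] | no | exact | powers of 3 | $1.893$ |
| Basis five [4] | yes | exact | powers of 5 | $1.723$ |
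| Bases $26,677,\dots$ [4] | yes | exact | powers of the basis | $1.702$ |
| Basis nine [7] | yes | exact | powers of 9 | $1.577$ |
| Theorem 1 | no | exact | all | $1.806$ |
| Theorem 2, coefficients in $\mathbb N$ | no | exact | all | at least $1.5$ |
| Theorems 4 and 5 | no | entrywise approximate | all large | $1$, optimal |

Basis ten can be used as it stands. For example, 16 multiplications give 1000 terms, against 729 with the pure ternary decomposition and 512 with the pure binary one. The construction of Theorem 4, with the parameters chosen here, overtakes it only for astronomically large $N$. We report no simulations.

## 7. Conclusions

The cost of a subtraction-free Neumann series depends on whether it must be exact. For programs valid in every semiring, the leading constant lies between $3/2$ and $6/\log_210$. Thus neither the ternary decomposition nor the degree bound gives the right answer. With nonnegative real scalars and a vanishing relative error in each coefficient, the constant is 1, and the whole series is asymptotically as cheap as its last term.

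We have not determined the exact constant over semirings. Since $3/2$ is below Sao's $1.577$, Theorem 2 also does not prove that subtraction helps in exact evaluation over the rationals. Closing that gap would be a natural next step. The lower bound does not cover exact programs with fractional nonnegative scalars. Finally, it would be useful to find a version of Theorem 4 that gains at practical sizes.
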